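# Non-Stochastic Slate Bandits: Linear Time over Long Horizons, and Competing with Hybrid Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly shows $s$ out of $K$ actions, with or without an order, and observes the losses of the actions shown. We strengthen all four guarantees of Kale, Reyzin and Schapire for this problem.

Against an oblivious adversary, we obtain expected regret $O(\sqrt{sKT})$ for unordered slates and $O(s\sqrt{KT})$ for ordered slates with $O(s)$ expected amortized arithmetic operations per round. This is the cost of writing a slate down. It requires $T$ to exceed $K/s$, respectively $K$, by a polylogarithmic factor. Shorter horizons cost $O(s\log K)$ per round.

Given $N$ policies, we compete with each of the exponentially many *hybrids* that assemble a slate from different policies and pay a fine for repeated actions. The regret is $O(\sqrt{sKT\ln(1+sN/K)})$, respectively $O(s\sqrt{KT\ln(1+N/K)})$. We prove these rates optimal against adaptive adversaries when $K\ge 36s$ and $N$ and $T$ are not too small.

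## 1 Introduction

A web page has room for a few advertisements, drawn from a large inventory. Its publisher learns only how the displayed advertisements performed, and their performance may depend on their positions. Kale, Reyzin and Schapire [11] modeled this as the **unordered** and **ordered slate problems**. They gave polynomial-time algorithms that compete with the best fixed slate or with the best of $N$ policies.

Their theorem leaves room in two directions. The first is time. In every round, their algorithm for ordered slates projects an $s\times K$ matrix onto a polytope and decomposes it into matchings, although only $s$ actions are shown. We show that over long horizons, constant work per displayed action suffices, with no logarithm in the regret. This covers even the learning of permutations, where $s=K$.

The second is the benchmark. One policy may be best for the top position and another for the next. We compete with all $N^s$ such combinations, with regret of no larger order than [11] obtained for the $N$ policies alone.

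Our algorithms replace projections by prices on violated constraints. The fastest one usually replays slates from an outdated pool. Occasionally it shows a slate that greatly exaggerates how the weights have moved since the pool was built. These rare corrections make up for the outdated pool in expectation.

**Previous Work.** Audibert, Bubeck and Lugosi [2] removed the logarithms from the no-policy bounds of [11], solving a convex program in each round. The unordered rate is optimal for $s\le K/2$ [13]. Faster algorithms exist for unordered slates [4, 17], but the published algorithms we know for general $s$ take at least linear time in $K$ per round. For $s=1$, Sato and Ito [16] obtain constant time and regret $O(\sqrt{KT\ln K})$ by periodically rebuilding a sampler.

With policies and $s=1$, Kale [10] proved regret $O(\sqrt{KT\ln(N/K)})$ for $N\ge2K$. Chase, Ito and Mehalel [3], building on Ito [9], matched it with an adaptive adversary. Our lower bound extends their construction. Vural et al. [18] compete with unordered $s$-subsets of $n$ single-action experts. They prove regret $O(\sqrt{sKT\ln(n/\delta)})$ with probability $1-\delta$, and a lower bound $\Omega(\sqrt{sKT\ln n/\ln K})$. For expected regret we determine the logarithm, and we also treat ordered slates.

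Several of our tools are borrowed. Replacing projections by modified losses follows [5, 14], and our rescaling comes from [1]. The updates are mirror descent steps as in [2], with a cap that plays the role of the entropy term Zimmert and Seldin [19] use for delays. The rounding combines [6, 7, 12]. Removing bias through rare, reweighted corrections is familiar from simulation [8, 15].

## 2 The problem and the main results

**Notation.** We treat both problems using $g\times K$ matrices. Put $(g,b)=(1,s)$ for unordered slates and $(g,b)=(s,1)$ for ordered slates, so that $s=gb$. Write $r_i(x)$ and $c_j(x)$ for row and column sums, and $x\bullet y=\sum_{ij}x_{ij}y_{ij}$. The *overflow* of a nonnegative matrix is
$$\operatorname{ov}(x)=\sum_i(r_i(x)-b)_++\sum_j(c_j(x)-1)_+ .$$
The matrix is *feasible* if its overflow is zero. A *partial slate* is a feasible 0/1 matrix. A *slate* is a partial slate with $s$ ones. Both are stored as lists.

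**Problem Statement.** In round $t\le T$ the learner shows a slate $S(t)$ and pays $L(t)\bullet S(t)$, where $L(t)\in[-1,1]^{g\times K}$. It observes the $s$ selected entries. The horizon $T$ is known. Regret is the learner's total cost minus that of a comparator.

An *oblivious* adversary fixes everything in advance. An *adaptive* adversary may react to earlier rounds. Arithmetic, floors, square roots, exponentials, logarithms and uniform random numbers have unit cost.

**Competing with policies.** Each of $N$ policies lists a slate before the learner chooses. Regard each of its $s$ places as an *advisor* that names one action. Every row then has $n=bN$ advisors.

A *hybrid* is a fixed choice of $b$ advisors per row. There are $\binom{sN}{s}$ unordered and $N^s$ ordered hybrids. Let $U_{ij}(t)$ count the hybrid's advisors in row $i$ that name $j$. The hybrid pays
$$L(t)\bullet U(t)+2\operatorname{ov}(U(t)),$$
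that is, its losses plus a fine of 2 for each repetition. Every policy is a hybrid that is never fined. If a policy recommends a distribution, we first sample a slate from it, which preserves its expected cost.

**Our results.**

**Theorem 2.1.** *For all $1\le s\le K$ and all $T$, there are randomized algorithms with the following expected regret against every fixed comparator.*

| | Unordered slates | Ordered slates |
|---|---|---|
| *No policies; any slate* (Sec. 3) | $O(\sqrt{sKT})$ | $O(s\sqrt{KT})$ |
| *$N$ policies; any hybrid* (Sec. 4.1) | $O(\sqrt{sKT\ln(1+sN/K)})$ | $O(s\sqrt{KT\ln(1+N/K)})$ |

*The first row assumes an oblivious adversary. Its total expected running time, including initialization, is $O(sT)$ whenever*
$$T\ge C\,(K/b)\log^{16}(2K/b),$$
*where $C$ is a universal constant. For all other $T$ it is $O(sT\log(2K/b))$.*

*The second row allows an adaptive adversary and takes time $O(sN+gK)$ per round. This is linear in the size of the advice when $N\ge K/b$.*

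**Theorem 2.2.** *Let $K\ge36s$, $n=bN\ge K$ and $T\ge(K/b)\ln(1+n/K)$. For every algorithm there are an adaptive adversary and a hybrid that is never fined, against which the expected regret is at least*
$$\frac{s}{42}\sqrt{(K/b)\,T\ln(1+n/K)} .$$
*Without policies, the same statement holds with $n=K$, a fixed slate and an oblivious adversary.*

For comparison, the bounds in [11] are $4\sqrt{sKT\ln(K/s)}$ and $4s\sqrt{KT\ln K}$ without policies. Against the best single policy they are $4\sqrt{sKT\ln N}$ and $4s\sqrt{KT\ln N}$. Our numerical constants are larger, and neither they nor the exponent 16 are optimized. Theorem 2.2 concerns hybrids, and makes no claim about the smaller class of single policies.

## 3 Algorithms without policies

### 3.1 Main ideas

In the upper bounds we use $\ell=(L+1)/2$ and $w=1-\ell$, whose entries lie in $[0,1]$. This halves the regret and the fine.

We show a partial slate $Z$ by filling its empty places with unused actions among the first $s$. This takes time $O(s)$, and the resulting cost is at most
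$$s-w\bullet Z. \tag{1}$$

**Rescaling.** For $x\ge0$ define
$$\alpha_i=\min\{1,b/r_i(x)\},\qquad \beta_j=\min\Big\{1,1\Big/\sum_i\alpha_ix_{ij}\Big\},\qquad \operatorname{sc}(x)_{ij}=\alpha_i\beta_jx_{ij},$$
with $1/0=\infty$. The matrix $\operatorname{sc}(x)\le x$ is feasible, and the total mass removed is at most $\operatorname{ov}(x)$.

**Updates.** A *rate* is a continuous nondecreasing function $\omega:(0,\infty)\to(0,\Lambda]$ such that $\omega(v)/v$ is nonincreasing and $1/\omega$ is integrable at zero. A *step* of size $\xi\in\mathbb R$ moves a weight $v>0$ along $v'=v\,\omega(v)$ for time $\xi$. For $\omega\equiv1$ this is the multiplicative update. All rates used below have piecewise elementary solutions, so a step takes constant time.

**Lemma 3.1.** *A step changes $\ln v$ by at most $\Lambda|\xi|$. If $\xi\le1/(3\Lambda)$, it changes $v$ by at most $2v\omega(v)|\xi|$. If steps $\xi_\tau\le1/(3\Lambda)$ take $v_\tau$ to $v_{\tau+1}$, then for $u\in\{0,1\}$,*
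$$\sum_\tau(u-v_\tau)\xi_\tau\le D_u(v_1)+\sum_\tau v_\tau\omega(v_\tau)\xi_\tau^2,\qquad D_u(v)=\int_u^v\frac{z-u}{z\,\omega(z)}\,dz .$$

*Proof.* The first claim follows from $\omega\le\Lambda$. If $\xi\le1/(3\Lambda)$, every value $z$ passed during the step is at most $e^{1/3}v$. Hence $z\omega(z)\le e^{2/3}v\omega(v)\le2v\omega(v)$, which gives the second claim.

Along the motion, $D_u$ has first derivative $z-u$ and second derivative $z\omega(z)$. Therefore
$$D_u(v_{\tau+1})\le D_u(v_\tau)+(v_\tau-u)\xi_\tau+v_\tau\omega(v_\tau)\xi_\tau^2.$$
Sum this inequality and use $D_u\ge0$. ∎

**Rounding.** It is cheaper to generate many slates together than one at a time.

**Lemma 3.2.** *Let $y$ be feasible and let $R\ge1$ be a power of two. In time $O(gK+sR\log 2R)$ one can draw a list of $R$ partial slates such that:*

1. *each has expectation $y$;*
2. *entry $(i,j)$ occurs in $\lfloor Ry_{ij}\rfloor$ or $\lceil Ry_{ij}\rceil$ of them;*
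3. *if the list is cut into consecutive pages of length $B$, where $B$ divides $R$, then $(i,j)$ occurs at most $\lceil By_{ij}\rceil$ times on each page.*

*Proof.* Append a nonnegative column and then a nonnegative row to $Ry$, raising each row and column sum to its ceiling. The new row also has an integer sum. View the entries as edges of a bipartite graph.

A *push* on a cycle of fractional edges adds and subtracts a common amount alternately until some edge becomes integral. Its direction is randomized so that the mean change is zero. Pushes preserve all vertex sums and keep each entry between its original floor and ceiling.

Following [12], insert the rows one at a time, keeping the fractional edges of the inserted rows a forest. To insert row $v$, root each tree and work upward from the leaves. A vertex $z$ receives fractional paths from $v$: the edge $vz$, if it is fractional, and at most one path through each child. While $z$ holds two paths, push on their union and discard any path that now contains an integral edge. Pass the survivor, if any, to the parent.

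Afterward no fractional cycle remains. Such a cycle would consist of two paths from $v$ meeting at its highest tree vertex, and one of them was discarded there or earlier.

For each path, store its accumulated shift and its interval of allowed shifts. Each edge records the shift at the time it joins a path. Pushes and extensions then take constant time, and values are written back once per insertion. An insertion therefore costs $O(K)$.

At the end there are no fractional edges, since a leaf would have a fractional sum. Deleting the extra row and column leaves a multigraph with expectation $Ry$, row degrees at most $Rb$, and column degrees at most $R$.

Now split this multigraph as in [6]. Give each half one copy from every pair of parallel edges. Pair the remaining edges at each vertex, leaving at most one unpaired. This forms open trails and even closed trails, whose edges we assign alternately to the two halves. Every degree and every multiplicity is halved up to rounding. Order the halves by a fair coin and recurse.

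Each level costs $O(sR)$, and the $R$ leaves are partial slates. The coins give property 1, and repeated halving gives property 3. ∎

### 3.2 All horizons

We state the first algorithm for general advisors, so that Section 4 can reuse it. Without policies, each row has $n=K$ advisors, and advisor $j$ always names action $j$.

> **Blocked Algorithm**
>
> **Initialization:** Set $m=\min\{n,K\}/b$, $\Lambda=2+\ln m$, $D=2+\ln(1+n/(bm))$ and $\eta=\frac14\sqrt{D/(mT)}$. Each advisor has initial weight $b/n$ and rate $\omega(v)=\min\{1+mv,\Lambda\}$. Without policies, $B$ is the largest power of two that is at most $2m/\Lambda$. With policies, $B=1$.
>
> **For** each block of $B$ rounds:
>
> 1. Let $x_{ij}$ be the total weight of the advisors in row $i$ that name $j$. Compute $y=\operatorname{sc}(x)$ and its factors $\alpha_i,\beta_j$.
> 2. Draw $B$ partial slates $Z(t)$ from $y$ by Lemma 3.2, and show them.
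> 3. Put $P_{ij}=\alpha_i(\mathbf 1[\beta_j=1]-\mathbf 1[\alpha_i<1])$. Each advisor in row $i$ that names $j$ takes a step $\eta H_{ij}$, where $H_{ij}=\sum_{t\in\text{block}}\big(P_{ij}-\ell_{ij}(t)Z_{ij}(t)/x_{ij}\big)$.

Figure 1: The algorithm for all horizons

Note that $2\le\Lambda\le2m$, so $1\le B\le m$. We prove that the expected rescaled regret against any hybrid is at most
$$8s\sqrt{mDT}. \tag{2}$$
If $T<3Dm$, showing a fixed slate achieves this. So assume $T\ge3Dm$. Then every step is at most $\eta B\le1/(3\Lambda)$. If $B>1$, the comparators we need are slates, and we complete the last block with rounds of zero loss.

Fix a round, and let $h_{ij}=P_{ij}-\alpha_i\beta_j\ell_{ij}$. We claim that every $U\ge0$ with row sums $b$ satisfies
$$w\bullet(U-y)-\operatorname{ov}(U)\le h\bullet(U-x). \tag{3}$$

Put $z_{ij}=\alpha_ix_{ij}$ and $Q_{ij}=\mathbf 1[\beta_j=1]-\beta_j\ell_{ij}$. We first bound the left side by $Q\bullet(U-z)$, one column at a time. If $\beta_j=1$, then $Q=w$ and $y=z$ in column $j$. Otherwise $c_j(y)=1$, and the column contributes
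$$c_j(U)-1-(c_j(U)-1)_+-\sum_i\ell_{ij}(U_{ij}-\beta_jz_{ij})\le-\beta_j\sum_i\ell_{ij}(U_{ij}-z_{ij}).$$

Next we compare rows. If $\alpha_i=1$, then $h=Q$ and $z=x$ in row $i$. Otherwise $r_i(z)=b=r_i(U)$. Since $Q_{ij}\le1$,
$$\sum_jQ_{ij}(U_{ij}-z_{ij})=\sum_j(Q_{ij}-1)(U_{ij}-z_{ij})\le\sum_j\alpha_i(Q_{ij}-1)(U_{ij}-x_{ij}).$$
Here $\alpha_i(Q_{ij}-1)=h_{ij}$, which proves (3).

By (1), the left side of (3) bounds the round's regret in expectation. Given the past, $\mathbb E H_{ij}=\sum_t h_{ij}(t)$. Apply Lemma 3.1 to every advisor, with $u=1$ exactly for those in the hybrid. It remains to bound the two terms on the right side of the lemma.

We have $D_0(b/n)\le b/n$ and
$$D_1(b/n)\le\int_{b/n}^\infty\frac{dz}{z(1+mz)}+\int_{1/m}^1\frac{dz}{z\Lambda}\le D-1.$$
Thus the initial terms total at most $sD$.

If $(i,j)$ occurs $A$ times in a block, Lemma 3.2 gives $\mathbb EA^2\le By_{ij}(By_{ij}+1)$. Hence
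$$\mathbb EH_{ij}^2\le4B^2\alpha_i+2B\alpha_i/x_{ij}.$$
Row $i$ names at most $bm$ actions, and $\alpha_ir_i(x)\le b$. Summing $v\omega(v)\,\mathbb EH_{ij}^2$ over its advisors therefore gives at most
$$4B^2\Lambda b+2B\alpha_i\sum_{j:\,x_{ij}>0}(1+mx_{ij})\le12Bbm.$$
The regret is thus at most $sD/\eta+12\eta sm(T+B)$. Since $B\le T/3$, this proves (2).

Without policies, $m=K/b$ and $D<3$, so (2) gives the first row of Theorem 2.1. Moreover $m/\Lambda<B\le2m/\Lambda$ and $\log 2B=O(\Lambda)$. A block costs $O(gK)=O(sm)$, so a round costs $O(s\log 2m)$.

### 3.3 Linear time over long horizons

We now remove the last logarithm. Let $m=K/b$ and $\Lambda=\lceil2\log_2T\rceil$, and assume
$$T\ge2,\qquad T\ge10^4m\Lambda^{16}.$$
The horizon condition in Theorem 2.1 implies this when $C$ is large enough.

The algorithm in Figure 2 reuses one pool of slates for a whole *epoch*. Exaggerating a change could overfill a nearly full column. To control this, we also learn a *slack weight* $\sigma_j$ for each column's unused capacity.

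> **Pool Algorithm**
>
> **Initialization:** Let $B$ and $R$ be the least powers of two with $B\ge\max\{1,m/\Lambda\}$ and $R\ge m\Lambda^4$. Set $\eta=1/\sqrt{mT}$, $\delta=1/\Lambda$ and $\kappa=B/(R\Lambda)$. Each $x_{ij}$ starts at $1/m$, with rate $\omega(v)=\min\{\sqrt{mv},\Lambda\}$. Each $\sigma_j$ starts at 1, with rate 1.
>
> **At the start of an epoch:** Record $\bar x=x$, $\bar\sigma=\sigma$, $\bar y=\operatorname{sc}(\bar x)$ and $J=\{j:c_j(\bar x)>1/2\}$. Draw a pool of $R$ partial slates from $\bar y$ by Lemma 3.2. Let $M$ be their average, and cut the pool into pages of length $B$. Call $(i,j)$ *heavy* if $R\bar y_{ij}\ge1$, and *light* otherwise.
>
> **For** each block of $B$ rounds:
>
> 1. With probability $\delta$, the block is a *correction*. Put $z=\bar y+(x-\bar x)/\delta$. Draw one partial slate from $\operatorname{sc}(z)$, show it throughout the block, and ignore the feedback.
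> 2. Otherwise the block is *ordinary*. Set $p_i=4\operatorname{sgn}(r_i(x)-b)$. Set $q_j=4\operatorname{sgn}(c_j(x)+\sigma_j-1)$ for $j\in J$, and $q_j=0$ elsewhere. Show a uniformly random page in cyclic order from a uniformly random offset. Call its partial slates $Z(t)$. Then:
>    - each heavy $x_{ij}$ takes the step $-\eta\sum_tZ_{ij}(t)(\ell_{ij}(t)+p_i+q_j)/M_{ij}$;
>    - each $\sigma_j$ takes the step $-\eta Bq_j$;
>    - each light $x_{ij}$ defers the amount $-\eta\sum_t\big(Z_{ij}(t)\ell_{ij}(t)/\bar y_{ij}+p_i+q_j\big)$.
> 3. End the epoch if an independent coin of bias $\kappa$ shows heads. Also end it, by *force*, if some page has been shown $\Lambda^2$ times. When an epoch ends, each light weight takes one step equal to its deferred total.

Figure 2: The linear-time algorithm

As before, we complete the last block with zero losses. For the analysis we also close the last epoch.

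Call the block types, page numbers, offsets and ending coins the *schedule*. It determines the epoch boundaries, and we may draw it in advance. We use two facts about a round $t$ in an ordinary block:

- **(a)** Given everything before the block, including the current pool, $Z(t)$ has mean $M$.
- **(b)** Given the whole schedule and all earlier pools, $Z(t)$ has mean $\bar y$.

**Running time.** After a page is shown, the probability that it is shown again before the ending coin shows heads is at most
$$\frac{B/R}{B/R+\kappa}=\frac1{1+1/\Lambda}.$$
So a given page ends its epoch by force with probability at most
$$(1+1/\Lambda)^{1-\Lambda^2}\le2^{1-\Lambda}\le2/T^2.$$
There are at most $T$ epochs, each with at most $T$ pages. The expected number of forced endings is therefore at most 2. The expected number of epochs is $O(1+T/(R\Lambda))$.

Opening and closing an epoch costs $O(sm+sR\log 2R)=O(sR\Lambda)$, and $R\Lambda\le T$. A correction needs $O(sm)$ extra time, which is $O(\delta sm)=O(sB)$ per block in expectation.

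In an ordinary block, only displayed heavy entries and the slack weights in $J$ change. We show below that $|J|\le3s$. Row and column sums are updated along with the entries. Deferred prices are kept in one accumulator per row and one per column. An ordinary block thus costs $O(sB)$, and the total expected time is $O(sT)$.

**Stability.** Each pool member is shown at most $\Lambda^2$ times, so an epoch has at most $\Lambda^2R$ ordinary rounds. Over an epoch, the absolute step sizes of a heavy or slack weight total at most
$$9\eta\Lambda^2R\le18\eta m\Lambda^6\le0.18/\Lambda^2.$$
The step of a light weight is bounded above by the same quantity. Hence Lemma 3.1 applies to every step. At the start of every block,
$$|x_{ij}-\bar x_{ij}|\le\delta\bar x_{ij}/4,\qquad \sigma_j\ge(1-\delta)\bar\sigma_j. \tag{4}$$
Also, no weight grows by more than a factor $5/4$ between two moments of an epoch, including its closing steps.

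By induction, at the start of each epoch,
$$r_i(\bar x)\le5b/4,\qquad c_j(\bar x)\le5/4,\qquad\bar\sigma_j\le5/4. \tag{5}$$
This holds initially. If $r_i(x)\le b$ at the start of some block, the growth bound gives (5) for that row in the next epoch. Otherwise $p_i=4$ throughout, so $p_i+q_j\ge0$ and no weight in the row grows. The same argument applies to columns, since $c_j(x)>1$ throughout forces $j\in J$ and $q_j=4$. It also applies to slack weights, since $\sigma_j>1$ forces $q_j\ge0$.

It follows that $|J|\le3s$ and $\bar y\ge\bar x/2$, so $z\ge0$ by (4). At all times $r_i(x)\le2b$, and $c_j(x)$ and $\sigma_j$ are at most 2. Finally, either $B=1$ or $B\le2m/\Lambda$. In both cases
$$B\le m,\qquad B\,\omega(x_{ij})\le2m. \tag{6}$$

**Sizes of the steps.** Consider a heavy entry in an ordinary block, and drop its indices. Lemma 3.2 gives $M\ge\bar y/2$, so $x\le5M$. The entry occurs at most $B\bar y+1$ times on a page. By (a), its step satisfies
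$$|\xi|\le9\eta(B\bar y+1)/M,\qquad \mathbb E|\xi|\le9\eta B.$$
Thus $x\omega(x)\,\mathbb E\xi^2=O\big(\eta^2B\,\omega(x)(B\bar y+1)\big)$.

We have $\sum_{ij}\omega(x_{ij})\le\sum_{ij}(1+mx_{ij})\le3sm$. Together with (6), this shows that the heavy entries contribute $O(\eta^2Bsm)$ per block to the quadratic term of Lemma 3.1. The slack weights contribute $O(\eta^2B^2s)$, which is no larger.

Let $\mu_\tau$ be the total absolute change of the heavy and slack weights in block $\tau$. Lemma 3.1 and (6) give
$$\mathbb E\mu_\tau=O(\eta sm). \tag{7}$$

A light entry occurs in at most one pool member. It satisfies $\bar x\le2\bar y<2/R$ and $\omega(\bar x)\le2/\Lambda^2$. In an epoch with $T'$ ordinary rounds, (b) gives
$$|\xi|\le\eta(\Lambda^2/\bar y+8\Lambda^2R)\le9\eta\Lambda^2/\bar y,\qquad \mathbb E|\xi|\le9\eta T'.$$
Hence $\bar x\omega(\bar x)\,\mathbb E\xi^2=O(\eta^2T')$.

Let $\mu'_\tau$ be the total absolute change of the light weights after block $\tau$. There are at most $gK=sm$ such weights, so
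$$\sum_\tau\mathbb E\mu'_\tau=O\big(\eta smT/(R\Lambda^2)\big). \tag{8}$$
Altogether, the quadratic terms of Lemma 3.1 have expected sum $O(\eta^2smT)$.

**Regret of the weights.** At the start of a block, define the current and recorded *violations*
$$V=\sum_i|r_i(x)-b|+\sum_{j\in J}|c_j(x)+\sigma_j-1|,$$
$$\bar V=\sum_i|r_i(\bar x)-b|+\sum_{j:\,c_j(\bar x)>3/4}|c_j(\bar x)+\bar\sigma_j-1|.$$
In sums over rounds, $x$, $V$ and $\bar V$ refer to the current block.

Fix a slate $U$. Apply Lemma 3.1 with target $U_{ij}$ for $x_{ij}$ and target $1-c_j(U)$ for $\sigma_j$. For entries, $D_0(1/m)=2/m$ and $D_1(1/m)\le2+(\ln m)/\Lambda\le3$. For slack weights, $D_0(1)=1$ and $D_1(1)=0$. The initial terms therefore total at most $6s$.

The prices were chosen so that
$$\sum_{ij}(p_i+q_j)(x_{ij}-U_{ij})+\sum_jq_j(\sigma_j-1+c_j(U))=4V.$$

Take expectations, using (a) for heavy steps. For the loss part of a light step, use (b), noting that the weight equals $\bar x_{ij}$ throughout the epoch. The remaining price terms are exact. Each block is ordinary with probability $1-\delta\ge1/2$, independently of its starting state. We obtain
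$$\mathbb E\sum_t\big[\ell(t)\bullet(x-U)+4V\big]\le O(s/\eta+\eta smT)=O(s\sqrt{mT}). \tag{9}$$

**Cost of the slates shown.** Since $\bar y\le\bar x$, we have $\delta z\le x-(1-\delta)\bar x$. Thus
$$\delta(r_i(z)-b)\le|r_i(x)-b|+|r_i(\bar x)-b|.$$
For columns, the slack inequality in (4) similarly gives
$$\delta(c_j(z)-1)\le|c_j(x)+\sigma_j-1|+|c_j(\bar x)+\bar\sigma_j-1|.$$
A column with $c_j(\bar x)\le3/4$ does not overflow, because $z\le5\bar x/4$. Therefore $\delta\operatorname{ov}(z)\le V+\bar V$. Also $\operatorname{ov}(\bar x)\le\bar V$.

By (b), the partial slate shown in round $t$ has expectation $\mathbb E[(1-\delta)\bar y+\delta\operatorname{sc}(z)]$. Now
$$w\bullet\big((1-\delta)\bar y+\delta\operatorname{sc}(z)\big)\ge w\bullet(\bar y+x-\bar x)-\delta\operatorname{ov}(z)\ge w\bullet x-V-2\bar V.$$
Moreover $s-w\bullet x\le\ell\bullet x+V$. By (1),
$$\mathbb E[\text{cost in round }t]\le\mathbb E\big[\ell(t)\bullet x+2V+2\bar V\big]. \tag{10}$$

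**Recorded violations.** It remains to compare $\bar V$ with $V$. This is the reason epochs end at random.

Suppose an epoch ends after block $\tau$. A column whose new sum exceeds $3/4$ had recorded sum above $3/5$, and so belonged to $J$. Consequently
$$\bar V_{\tau+1}\le V_\tau+2\mu_\tau+2\mu'_\tau.$$
If the epoch continues, $\bar V$ is unchanged. By (5), we always have $\bar V=O(s)$. The ending coin is independent of $\bar V_\tau$, $V_\tau$ and $\mu_\tau$. Hence, for every block but the last,
$$\mathbb E\bar V_{\tau+1}\le(1-\kappa)\mathbb E\bar V_\tau+\kappa\,\mathbb E[V_\tau+2\mu_\tau]+2\,\mathbb E\mu'_\tau+O(s)\Pr[\text{forced ending at }\tau].$$

Sum over $\tau$ and multiply by $B/\kappa=R\Lambda$. Using (7), (8) and the bound on forced endings, we get
$$\mathbb E\sum_t\bar V\le\mathbb E\sum_tV+O(\eta smT+sR\Lambda)\le\mathbb E\sum_tV+O(s\sqrt{mT}).$$
Together with (9) and (10), this bounds the expected regret by $O(s\sqrt{mT})$. Substituting $m=K/b$ completes the proof of the first row of Theorem 2.1. ∎

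## 4 Competing with hybrids of policies

### 4.1 Unordered and ordered slates with $N$ policies

Run the algorithm of Figure 1 with $B=1$. The proof of (2) conditions on the start of each block. It therefore remains valid when the advice and losses depend on earlier rounds.

Since $n\ge bm$, we have $D\le4\ln(1+n/(bm))$. The function $k\mapsto k\ln(1+n/k)$ is increasing, and $bm\le K$. Returning to the original losses, every hybrid satisfies
$$\mathbb E[\mathrm{Regret}_T]\le32\,s\sqrt{(K/b)\,T\ln(1+bN/K)}.$$
Each round takes $gn=sN$ steps and one rounding of cost $O(gK)$. This completes the proof of Theorem 2.1. ∎

### 4.2 A matching lower bound

We prove Theorem 2.2 by hiding $s$ good advisors in the construction of [3].

**The construction.** Form $d=\lfloor K/2\rfloor\ge18s$ pairs of actions, and label the actions in each pair $+1$ and $-1$. A leftover action has loss zero. Place $k$ of policy $\rho$ always names an action in pair $(b\rho+k)\bmod d$. Thus every policy lists distinct actions. A *cell* is a row together with a pair. Each cell has at least $\nu=\lfloor n/d\rfloor$ advisors.

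Each cell has its own deck of independent cards. A card contains an independent uniform sign $e_a$ for each advisor $a$ of the cell, and a hidden sign $\zeta$. Advisor $a$ names action $e_a$, and action $e$ has loss $-e\zeta$ in that row. The top card is replaced only after a round in which the learner *visits* the cell by showing one of its actions in that row.

Choose a uniformly random sequence of $s$ distinct pairs, and assign $b$ of them to each row. In each resulting cell, *plant* a uniformly random advisor $a$. In that cell, $\zeta$ has conditional mean $\varepsilon e_a$ given the advice. In all other cells, $\zeta$ is uniform and independent of the advice. Set
$$t_0=\lceil8bT/d\rceil,\qquad\varepsilon^2=\ln(1+\nu/4)/t_0.$$
The hypotheses give $n/K\le\nu\le3n/K$, $t_0\le9bT/d\le T/2$ and $\varepsilon\le1/4$.

The planted advisors form a hybrid that is never fined. Its expected cost is $-\varepsilon s$ per round. The current hidden signs have never been observed. So a visit to a planted cell costs at least $-\varepsilon$ in expectation, and all other actions have mean zero. If the $k$-th planted cell is visited in $Y_k$ rounds, then
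$$\mathbb E[\mathrm{Regret}_T]\ge\varepsilon\sum_{k=1}^s\mathbb E[T-Y_k]. \tag{11}$$

**Finding a planted cell.** Fix $k$, and condition on the other planted cells and advisors. Let $P_0$ be the law in which the $k$-th advisor is not planted. Its cell is uniform among at least $d/2$ candidates in one row. These receive at most $bT$ visits in total. Averaged over candidates, the $P_0$-probability of at least $t_0$ visits is therefore at most
$$2bT/(dt_0)\le1/4.$$

For a fixed candidate, this event depends on its deck only through the first $t_0$ cards. Planting advisor $a$ gives those cards the likelihood ratio
$$\lambda_a=\prod_{\text{cards}}(1+\varepsilon e_a\zeta).$$
Under $P_0$, we have $\mathbb E\lambda_a\lambda_{a'}=1$ for $a\ne a'$, and
$$\mathbb E\lambda_a^2=(1+\varepsilon^2)^{t_0}\le1+\nu/4.$$
The average of $\lambda_a$ over the cell thus has variance at most $1/4$. By Cauchy–Schwarz, planting changes the law of these cards by at most $1/4$ in total variation.

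It follows that $\Pr[Y_k\ge t_0]\le1/2$, so the right side of (11) is at least $\varepsilon sT/4$. Finally, $d\ge K/3$ and $\ln(1+\nu/4)\ge\frac14\ln(1+n/K)$ give
$$\varepsilon^2\ge\frac{K\ln(1+n/K)}{108\,bT}.$$
Since $4\sqrt{108}<42$, some choice of planted advisors attains the claimed bound.

**No policies.** Use the same argument with $n=K$, $\nu=1$ and one advisor per cell, whose sign is always $+1$. The planted hybrid is then a fixed slate. Cards are now entirely hidden until their cell is visited. Dealing fresh cards in every round changes neither the law of the observations nor the expected costs, and it makes the adversary oblivious. ∎

For ordered slates without policies, we may give zero losses to all but $\min\{s,\lfloor K/36\rfloor\}$ positions. The rate $s\sqrt{KT}$ is therefore optimal for every $s\le K$, including permutations, whenever $T\ge K\ge36$.

## 5 Conclusions and Future Work

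Against an oblivious adversary and over long horizons, both slate problems admit regret free of logarithmic factors with constant amortized work per displayed action. With policies, the benchmark can be enlarged to all hybrids. In the range of Theorem 2.2, the resulting regret is determined up to constants.

We have not obtained linear time for ordered slates when $T$ is within a polylogarithmic factor of $K$. Our no-policy analysis also relies on an oblivious adversary, since an adaptive one could learn the pool. Removing either restriction would be a natural next step.
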